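# Tuning a χ² detector on the samples that normalize it: A sharp distribution-free sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A χ² detector normalizes a $d$-dimensional residual with a mean and a covariance matrix estimated from $N$ nominal samples. We ask whether the same samples can also set its threshold, so that the false alarm rate is within $\epsilon$ of $1-\gamma$ with high probability for every residual density. The usual order statistic needs $N$ of order $d^2$. We show that the true requirement is linear in $d$, and that the critical sample size is $d/(1-\gamma+\epsilon)$. Below it, every estimator fails. Above it, a closed-form threshold computed from three order statistics and three inner products succeeds. The negative results hold for each sample size. The positive result is averaged over a window of consecutive sample sizes whose length does not depend on $d$. No moment, smoothness or stability assumption is made.

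## I. Introduction

A residual-based anomaly detector is usually built in two steps. The residual is first normalized with an estimated mean and covariance matrix. A threshold on its squared norm is then chosen to give an acceptable false alarm rate. Both steps consume nominal data.

Umsonst, Ruths and Sandberg [1] determine how many samples the second step needs when the threshold is an order statistic. Their guarantees are distribution-free and do not involve the dimension, but the detector must be fixed before the tuning samples are drawn. Accordingly, their experiment sets 1000 residuals aside for the normalization. We study what happens when nothing is set aside. Each recorded residual has then pulled the covariance estimate towards itself, so the recorded outputs are not distributed like future ones.

Our contribution has three parts. First, we show that the estimator of [1] now needs of the order of $d^2$ samples. Second, we give a corrected threshold for which slightly more than $d/(1-\gamma+\epsilon)$ samples suffice when $d$ is large. Third, we prove that no estimator improves this constant. The second result averages over a window of sample sizes, and we do not prove it for every individual sample size.

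For a fixed detector, guarantees for order statistics go back to Wilks [2] and reappear in split conformal prediction [3]. For Gaussian residuals, the laws of recorded and future outputs are known exactly [4]. The best distribution-free guarantee we know for our setting is uniform convergence over all ellipsoids [5], which needs $O((d^2+\ln\rho^{-1})/\epsilon^2)$ samples for confidence $1-\rho$. Devonport *et al.* [6] take this route for Christoffel functions, of which the χ² detector is the first-degree case. Tebjou *et al.* [7] instead split the data or use full conformal prediction. In general, full conformal prediction has no guarantee conditional on the training data [8]. The conditional guarantees of Liang and Barber [9] and Amann [10] for full conformal and leave-one-out methods assume stability. They also either inflate the threshold or assume a bounded density.

Our proof starts from the variance calculation for deleted estimates of Rogers, Devroye and Wagner [11], for which see also [12], [13]. We use it in a form analogous to the Skorokhod isometry for Poisson processes [14]. The main new step is an anti-concentration inequality of Littlewood–Offord type [15] for differences of leverages.

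*Notation:* The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, except in the proof of Theorem 2. For an index set $W$, we write $W+x$ and $W-u$ for adding and removing an index. The range of finitely many numbers is their maximum minus their minimum. The Frobenius norm is $\|\cdot\|_F$.

## II. Problem formulation

In this section, we describe the detector in terms of leverages and state the tuning problem.

### A. A detector normalized by its tuning samples

**Assumption 1.** The nominal residuals $r_1,r_2,\ldots\in\mathbb R^d$ are i.i.d. and have a Lebesgue density.

Let $S=\{1,\ldots,N\}$ with $N\ge d+1$. The detector output is

$$y_D(r)=(r-\hat\mu)^\top\hat\Sigma^{-1}(r-\hat\mu),\qquad \hat\mu=\frac1N\sum_{i\in S}r_i,\quad \hat\Sigma=\frac1N\sum_{i\in S}(r_i-\hat\mu)(r_i-\hat\mu)^\top .$$

An alarm is raised when $y_D$ exceeds the threshold. Let $F$ be the distribution function of $y_D(r)$ for a new residual $r$, conditional on the record. A threshold $\tilde J_D$ then has false alarm rate $1-F(\tilde J_D)$.

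Put $z_u=(1,r_u^\top)^\top$. For $|W|\ge d+1$ and any indices $u,v$, define

$$H^W_{uv}=z_u^\top\Big(\sum_{i\in W}z_iz_i^\top\Big)^{-1}z_v,\qquad h_u^W=H^W_{uu},\qquad q_u^W=1-h_u^W .$$

We call $h_u^W$ the leverage and drop the superscript when it is clear. Block inversion gives

$$NH^S_{uv}=1+(r_u-\hat\mu)^\top\hat\Sigma^{-1}(r_v-\hat\mu),\qquad y_D(r_u)=Nh_u^S-1. \tag{1}$$

The matrix $(H^W_{uv})_{u,v\in W}$ is an orthogonal projection of rank $d+1$. Together with exchangeability, this gives

$$\sum_{u\in W}h_u^W=d+1,\qquad \mathbb E\{(H^W_{uv})^2\}\le\frac1{|W|-1}\quad\text{for distinct }u,v\in W. \tag{2}$$

For $x\in W$ and $|W|\ge d+2$, the Sherman–Morrison formula reads

$$H^{W-x}_{uv}=H^W_{uv}+H^W_{ux}H^W_{vx}/q^W_x. \tag{3}$$

In particular, removing a sample never lowers a leverage.

The inverses above exist almost surely. The leverages of the members of $W$ are also almost surely distinct when $|W|\ge d+3$, because their differences are nonzero rational functions of the residuals.

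### B. The problem of guaranteeing a false alarm rate

Throughout, $0<\epsilon<\min(\gamma,1-\gamma)$ and $\rho\in(0,1)$.

**Problem 1.** Let $N$ be uniform on $\{n+1,\ldots,n+L\}$ and independent of the residuals, where $L$ does not depend on $d$. Determine how large $n$ must be for some estimator $\tilde J_D$ to satisfy

$$\mathrm{prob}\{|F(\tilde J_D)-\gamma|\le\epsilon\}\ge1-\rho \tag{4}$$

for every density. The estimator may use $r_1,\ldots,r_N$ and independent randomization.

For $L=1$, (4) is the criterion of [1]. For a detector that is renormalized and retuned after each new nominal sample, (4) bounds the expected fraction of badly tuned steps among $L$ consecutive ones.

## III. Finite sample guarantees

We first treat the uncorrected order statistic, then construct a better threshold, and then prove a matching lower bound.

### A. The order statistic needs quadratically many samples

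The estimator of [1] lies between the order statistics $y_{D,(\lfloor N\gamma\rfloor)}$ and $y_{D,(\lfloor N\gamma\rfloor+1)}$ of the recorded outputs. For this estimator, the factor $d^2$ from uniform convergence cannot be improved.

**Proposition 1.** *For any finite set of sample sizes $N\ge Cd$ there is a density for which every threshold $\tilde J_D\le y_{D,(\lfloor N\gamma\rfloor+1)}$ satisfies*

$$\mathbb E\{F(\tilde J_D)\}\le\frac{CN}{(1-\gamma)d^2}.$$

*Proof.* First let the residuals be uniform on $\{-1,1\}^d$. Put $d_1=d+1$ and $\Gamma=N(\sum_{i=2}^Nz_iz_i^\top)^{-1}$. The $z_i$ are isotropic, and their sub-Gaussian norm is bounded by an absolute constant. By [16, Thm. 5.39], a matrix with $N-1$ such rows has all singular values within $C\sqrt{d_1}+t$ of $\sqrt{N-1}$, with probability at least $1-2e^{-t^2/C}$. Hence, for $N\ge Cd$, the eigenvalues of $\Gamma$ lie in $[1/2,2]$ outside an event of probability $2e^{-N/C}$. We work on this eigenvalue event.

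For a new index $x$, let $X=z_x^\top\Gamma z_x$, $Y=z_1^\top\Gamma z_1$ and $Z=z_x^\top\Gamma z_1$. Then

$$Nh_x^S=X-\frac{Z^2}{N+Y},\qquad Nh_1^S=Y-\frac{Y^2}{N+Y},\qquad \frac{d_1}2\le Y\le2d_1 .$$

So $h_x^S\le h_1^S$ forces $|Z|>d_1/4$ or $Y-X\ge d_1^2/(16N)$. The products of two distinct coordinates of $z_x$ are centered and orthonormal, and $z_x$ is isotropic. Therefore

$$\mathbb E\{(X-Y)^2\mid\Gamma\}\le4\|\Gamma-I\|_F^2\le16\|\Gamma^{-1}-I\|_F^2,\qquad \mathbb E\{Z^2\mid\Gamma\}=\|\Gamma\|_F^2\le4d_1 .$$

Since $\mathbb E\|\Gamma^{-1}-I\|_F^2\le d_1^2/N$, Chebyshev's inequality shows that $h_x^S>h_1^S$ with probability at least $1-CN/d^2$.

By continuity, this remains true with a larger $C$ after adding sufficiently small Gaussian noise, which supplies a density. It says that $\mathbb E\{N^{-1}\sum_iF(y_{D,(i)})\}\le CN/d^2$. At least $(1-\gamma)N$ terms of this sum are at least $F(\tilde J_D)$. ∎

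For $d\ll N\ll d^2$, the tuned detector can thus raise an alarm on almost every nominal residual.

### B. Finite guarantees for a corrected threshold

Rank the recorded outputs in increasing order. Choose three distinct samples uniformly at random among those whose rank $i$ satisfies

$$\Big|\frac{i-1}{N-1}-\gamma\Big|\le\frac\epsilon2. \tag{5}$$

Call them $a,b,c$, with $h_a^S<h_b^S<h_c^S$. Using (1) and the real cube root, set

$$\bar q=\frac{q_a^S+q_b^S+q_c^S}3,\qquad g=(H^S_{ab}H^S_{bc}H^S_{ca})^{1/3},\qquad \tilde J_D=N\Big(\frac{\bar q+2g}{(\bar q+g)^2}-1\Big)-1. \tag{6}$$

If this is undefined, put $\tilde J_D=0$.

To see where (6) comes from, add a new sample $x$. Suppose that in $S+x$ the samples $a,b,c,x$ share one value $q$ and one off-diagonal entry $k$. Then (3) gives $\bar q=q-k^2/q$ and $g=k+k^2/q$, so that $q=(\bar q+g)^2/(\bar q+2g)$. In this case, (6) is exactly the output of $x$. We will show that the off-diagonal entries are usually close enough to this ideal case.

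For the next three lemmas, fix $\tau\in(0,1)$ and $n\ge\max(L,d+2)$. In Lemmas 1 and 2, $W=\{1,\ldots,m\}$, where $m$ is independent of the residuals and uniform on $L$ consecutive integers larger than $n$. For distinct $u,v\in W$,

$$\mathrm{prob}\{q_u^W\ge\tau>q_u^{W-v}\}\le1/L. \tag{7}$$

Indeed, for fixed $m$ this probability is the increment of $\mathrm{prob}\{q_u^W\ge\tau\}$ from size $m-1$ to size $m$, and the increments telescope.

Let $I=\{1\}$ or $I=\{1,2\}$. For $u\in W\setminus I$, let $f(u;W)$ be a measurable function of $r_u$, of $(r_i)_{i\in I}$, and of the unordered remaining residuals in $W$. Assume that it takes values in the unit ball of a separable Hilbert space. For a new index $x$, define

$$e(W)=\frac1{|W\setminus I|}\sum_{u\in W\setminus I}f(u;W)-\mathbb E\{f(x;W+x)\mid (r_i)_{i\in W}\}.$$

**Lemma 1.** *For distinct $u,v\in W\setminus I$,*

$$\mathbb E\|e(W)\|^2\le\mathbb E\big\langle f(u;W)-f(u;W-v),\ f(v;W)-f(v;W-u)\big\rangle+\frac{11}L. \tag{8}$$

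*Proof.* For fixed $m$, put

$$A_m=\mathbb E\langle f(u;W),f(v;W)\rangle,\quad B_m=\mathbb E\langle f(u;W-v),f(v;W)\rangle,\quad D_m=\mathbb E\langle f(u;W-v),f(v;W-u)\rangle .$$

These numbers lie in $[-1,1]$. Expand $\|e(W)\|^2$, and write the squared conditional expectation with two independent new samples. This gives

$$\mathbb E\|e(W)\|^2\le A_m-2B_{m+1}+D_{m+2}+\frac2{m-2}.$$

After averaging over $m$, replacing $B_{m+1},D_{m+2}$ by $B_m,D_m$ costs at most $8/L$. The last term is at most $3/L$. Finally, $A_m-2B_m+D_m$ is the expected inner product in (8). ∎

The right side of (8) is small unless $u$ and $v$ both affect each other. A one-sided effect costs nothing, and this keeps the dimension out of the next lemma.

**Definition 1.** Let $\eta=c_0\tau$, where $c_0$ is a small absolute constant fixed in Lemma 3. For three members of $W$, let $R$ be the range of their leverages and $V$ the range of their three squared off-diagonal entries $H_{uv}^2$. The triple is *irregular in $W$* if all three members have $q_u\ge\tau$, and either $V>\eta R$ or one of the three squares exceeds $\eta\tau$.

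**Lemma 2.** *A fixed triple is irregular in $W$ with probability at most $C\omega$, where*

$$\omega=\frac1{\tau^2}\sqrt{\frac{\ln(2L)}L}.$$

*Proof.* By (2), a square exceeds $\eta\tau$ with probability at most $1/(\eta\tau n)\le C\omega$. To treat $V>\eta R$, take $I=\{1,2\}$ and write

$$\Delta=h_1-h_2,\qquad\kappa=|H_{12}|,\qquad\alpha_u^\pm=H_{1u}\pm H_{2u}.$$

Let $\mathcal B$ be the event that $q_u\ge\tau$, that $|\alpha_u^+\alpha_u^-|>\eta|\Delta|$, and that $\kappa$ lies between $|H_{1u}|$ and $|H_{2u}|$. The largest and smallest squares of a triple share an index. Letting that index play the role of $u$, we see that the probability to be bounded is at most $3\,\mathrm{prob}\{\mathcal B\}$.

*Step 1: the scales of $\alpha_u^\pm$ can be learned from the sample.* For $j\in\mathbb Z$, define

$$\chi_j(\alpha)=\operatorname{sign}(\alpha)\max\big(0,\,1-\big|\log_2|\alpha|-j\big|\big),\qquad\chi_j(0)=0 .$$

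Then $\sum_j|\chi_j(\alpha)|=1$ for $\alpha\ne0$. Let $f(u;W)\in\ell^2(\mathbb Z^2)$ have coordinates

$$f_{jk}(u;W)=\chi_j(\alpha_u^+)\,\chi_k(\alpha_u^-)\,\mathbf 1_{\{q_u\ge\tau\}} .$$

Its $\ell^1$ norm is at most one. We bound the inner product in (8).

It vanishes unless $q_u^W,q_v^W\ge\tau$. By (7), at a cost of $C/L$ we may also assume that $q_u^{W-v},q_v^{W-u}\ge\tau$. Put $\theta=|H_{uv}|/\tau$, and suppose that $\theta\le1/20$ and that the inner product is nonzero.

Fix either superscript $\pm$ and omit it. By symmetry, assume $|\alpha_u|\ge|\alpha_v|$. By (3), removing $v$ moves $\alpha_u$ by at most $\theta|\alpha_v|$, and removing $u$ moves $\alpha_v$ by at most $\theta|\alpha_u|$. The supports of the two factors in (8) meet. So one of the two values of $|\alpha_u|$ and one of the two values of $|\alpha_v|$ are nonzero and within a factor 4. Hence

$$(1-\theta)|\alpha_u|\le4(|\alpha_v|+\theta|\alpha_u|),$$

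which gives $0<|\alpha_u|\le6|\alpha_v|$. Both relative changes are therefore at most $6\theta$.

This holds for each superscript, so both factors in (8) have norm $O(\theta)$ and their inner product is $O(\theta^2)$. The same bound is trivial for $\theta>1/20$. By (2) and Lemma 1,

$$\mathbb E\|e(W)\|^2\le\frac C{\tau^2L}. \tag{9}$$

*Step 2: a test function.* Put $M=8/\eta$. Let $\psi$ be the odd function that equals $t$ on $[0,M]$, then decreases with slope $-1/L$ until it reaches zero, and is zero afterwards. Let $\varphi:\mathbb R\to[0,1]$ be 8-Lipschitz, equal to one on $[1/4,3]$ and zero outside $[1/8,4]$. Define

$$\Psi_{jk}(W)=\psi(2^{-j-k}\Delta)\,w_{jk},\qquad w_{jk}=\varphi\Big(\frac{\kappa+2^{(j+k)/2}}{2^{\max(j,k)}}\Big).$$

For each value of $j+k$, at most 12 pairs have $w_{jk}\ne0$. Summing over $j+k$ gives $\|\Psi\|^2\le CM^2\ln(2L)$. Also $|\langle f,\Psi\rangle|\le M$.

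By exchangeability, $\mathbb E\langle e(W),\Psi(W)\rangle$ equals

$$\mathbb E\langle f(u;W),\Psi(W)\rangle-\mathbb E\langle f(x;W+x),\Psi(W)\rangle .$$

Shifting the sample size by one turns the last expectation into $\mathbb E\langle f(u;W),\Psi(W-u)\rangle$, with an error of at most $2M/L$. The Cauchy–Schwarz inequality and (9) now give

$$\mathbb E\langle f(u;W),\Psi(W-u)-\Psi(W)\rangle\le C\omega. \tag{10}$$

*Step 3: the test function detects $\mathcal B$.* Consider a pair $(j,k)$ with $f_{jk}(u;W)\ne0$. Put $A=|H_{1u}|+|H_{2u}|=\max(|\alpha_u^+|,|\alpha_u^-|)$. Then

$$\tfrac14<2^{-j-k}|\alpha_u^+\alpha_u^-|<4,\qquad A/2<2^{\max(j,k)}<2A .$$

By (3), removing $u$ adds $\alpha_u^+\alpha_u^-/q_u$ to $\Delta$. The argument of $\psi$ therefore moves in the direction $\operatorname{sign}f_{jk}$, by an amount between $1/4$ and $4/\tau$. The removal changes $\kappa$ by at most $A^2/(4\tau)$, and hence changes $w_{jk}$ by at most $4A/\tau$.

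On $\mathcal B$, both arguments of $\psi$ lie in $[-M,M]$, where the slope is one. On $\mathcal B$ we also have $\kappa\le A\le2\kappa+|\alpha_u^+\alpha_u^-|^{1/2}$, which gives $w_{jk}=1$ in $W$. In all cases the slope of $\psi$ is at least $-1/L$. Summing over $(j,k)$,

$$\langle f(u;W),\Psi(W-u)-\Psi(W)\rangle\ge\frac14\mathbf 1_{\mathcal B}-\frac4{\tau L}-\frac{4MA}\tau .$$

Since $\mathbb E\{A\}\le2/\sqrt n$ by (2), inequality (10) yields $\mathrm{prob}\{\mathcal B\}\le C\omega$. ∎

The next lemma is deterministic. It shows that (6) classifies a new residual correctly when no triple is irregular.

**Lemma 3.** *The following holds if $c_0$ is small enough. Let $W=S+x$ and $h_a^S<h_b^S<h_c^S\le1-\tau$. Assume that $\{a,b,c\}$ is not irregular in $S$ and that no triple in $\{a,b,c,x\}$ is irregular in $W$. With the threshold (6), $r_x$ raises no alarm if $h_x^W<h_a^W$, and raises an alarm if $h_x^W>h_c^W$.*

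*Proof.* Entries without a superscript refer to $W$. We have $\bar q\ge\tau$ and $|g|\le\sqrt{c_0}\,\tau$. Put

$$\Phi(q,g)=\frac{g^2}{q+2g},\qquad\hat q=\frac{(\bar q+g)^2}{\bar q+2g}=\bar q+\Phi(\bar q,g)\ge\tau .$$

By (3), $1+h_x^S=1/q_x$. By (1) and (6), an alarm is thus equivalent to $q_x<\hat q$. If $q_x<\tau$, there is an alarm and $h_x>h_a$, so both claims hold. Assume from now on that $q_x\ge\tau$.

Let $R$ be the range of the four leverages in $W$, and put $\delta=\eta R$ and $k=|H_{ax}|$. Two of the six squared off-diagonal entries differ by at most $\delta$ if they share an index, and by at most $2\delta$ otherwise. For distinct $u,v\in\{a,b,c\}$, (3) gives

$$q_u^S=q_u-H_{ux}^2/q_x,\qquad H^S_{uv}=H_{uv}+H_{ux}H_{vx}/q_x. \tag{11}$$

The $q_u^S$ thus have range at most $R+\delta/\tau\le2R$, so the three squares $(H^S_{uv})^2$ have range at most $2\delta$. We claim that

$$\Phi(\bar q,g)=k^2/q_x+O(\delta/\tau). \tag{12}$$

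If $k^2\le4\delta$, then $g^2=O(\delta)$ by (11), and (12) follows.

Let $k^2>4\delta$. All six squares then lie in $[k^2/2,3k^2/2]$. Changing the sign of a vector $z_u$ affects neither $g$ nor (11), so we may assume that $H_{ax},H_{bx},H_{cx}>0$. Let $s_{uv}$ be the sign of $H_{uv}$. Since $k\le\sqrt{c_0}\,\tau$, the entry $H^S_{uv}$ has the same sign, and

$$H^S_{uv}=s_{uv}k+k^2/q_x+O(\delta/k).$$

If the three signs agree, $g$ lies between the smallest and largest $H^S_{uv}$. If they do not, comparing the squares $(H^S_{uv})^2$ gives $k^3/q_x=O(\delta)$, so that $k^2/q_x=O(\delta/k)$. In both cases, with $s=s_{ab}s_{bc}s_{ca}$,

$$g=g_0+O(\delta/k),\qquad g_0=sk+k^2/q_x .$$

For $q_0=q_x-k^2/q_x$, direct substitution gives $\Phi(q_0,g_0)=k^2/q_x$. Moreover, $|\bar q-q_0|\le2R$. Both $(\bar q,g)$ and $(q_0,g_0)$ lie in the convex region $q\ge\tau/2$, $|g|\le2k$. There, $\partial_g\Phi=O(k/\tau)$ and $\partial_q\Phi=O(k^2/\tau^2)=O(\eta/\tau)$. This proves (12).

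As $\delta/\tau=c_0R$, equations (11) and (12) give, for small $c_0$,

$$\big|\hat q-(q_a+q_b+q_c)/3\big|\le R/4. \tag{13}$$

Now let $h_x<h_a$, and suppose that $h_u\le h_x$ for some $u\in\{b,c\}$. The leverages of $\{a,u,x\}$ would have range $h_a-h_u>0$. Then (11) would give $h_a^S-h_u^S\ge(1-c_0)(h_a-h_u)>0$, a contradiction.

So $q_x$ is the largest of the four values and exceeds $(q_a+q_b+q_c)/3$ by at least $R/3$. By (13), $q_x>\hat q$ and there is no alarm. The case $h_x>h_c$ is symmetric. ∎

**Theorem 1.** *Let $\tau\in(0,1)$, $L\le n$ and*

$$d+1\le(1-\tau)(1-\gamma-\epsilon/2)\,n .$$

*For $N$ as in Problem 1 and for every density, the threshold (6) satisfies*

$$\mathrm{prob}\{|F(\tilde J_D)-\gamma|>\epsilon\}\le\frac C{\tau^2\epsilon^4}\sqrt{\frac{\ln(2L)}L}.$$

*Proof.* We may assume $\epsilon n\ge6$, since otherwise the bound exceeds one. Then at least $\epsilon N/2\ge3$ ranks satisfy (5). For a sample with such a rank, at least $(1-\gamma-\epsilon/2)N$ samples have a leverage at least as large as its own. By (2), its leverage is at most $1-\tau$.

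We first compare recorded ranks with true ones. Apply Lemma 1 with $I=\{1\}$ and

$$f(u;W)=\mathbf 1_{\{h_u^W<h_1^W\le1-\tau\}} .$$

Suppose that both factors in (8) are nonzero. Since removal never lowers a leverage, $q_1,q_u,q_v\ge\tau$ in $W$. By (7), outside an event of probability $2/L$, the condition $q_1\ge\tau$ survives each of the two removals. Removing $v$ then reverses the order of $h_u$ and $h_1$, and removing $u$ reverses the order of $h_v$ and $h_1$.

By (3), the triple $\{1,u,v\}$ has $V>0$ and $R\le2V/\tau$, so it is irregular. Lemma 2 gives $\mathbb E\{e_1^2\}\le C\omega$, where $e_j$ denotes $e(S)$ with the index $j$ in place of $1$.

Each sample is selected with conditional probability at most $6/(\epsilon N)$. By exchangeability,

$$\mathbb E\{e_a^2+e_c^2\}\le C\omega/\epsilon. \tag{14}$$

For $j\in\{a,c\}$, let $U_j$ be the probability of $h_x^{S+x}<h_j^{S+x}$, conditional on the record and the selection. If $j$ has rank $i$, then $e_j=(i-1)/(N-1)-U_j$. Hence $|U_j-\gamma|\le\epsilon/2+|e_j|$.

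Let $Z$ be the conditional probability that one of the five triples in Lemma 3 is irregular. Any triple is selected with probability at most $C\epsilon^{-3}\binom N3^{-1}$. Applying Lemma 2 to $S$ and to $S+x$ gives

$$\mathbb E\{Z\}\le C\omega/\epsilon^3. \tag{15}$$

By Lemma 3, $U_a-Z\le F(\tilde J_D)\le U_c+Z$. A deviation larger than $\epsilon$ therefore requires one of $|e_a|,|e_c|,Z$ to exceed $\epsilon/4$. By (14), (15) and Markov's inequality, this has probability at most $C\omega/\epsilon^4$. ∎

### C. A lower bound for all estimators

Suppose that one operating mode is responsible for all alarms and has been recorded fewer than $d$ times. Its next residual leaves the span of the earlier ones. We show that the record can conceal how far.

**Theorem 2.** *Let $p=1-\gamma+\epsilon$. Let $N\ge d+1$ be fixed, or random as in Problem 1. Every estimator satisfies*

$$\inf_{\text{densities}}\mathrm{prob}\{|F(\tilde J_D)-\gamma|\le\epsilon\}\le\mathrm{prob}\{\mathrm{Bin}(N,p)\ge d\}.$$

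*Proof.* Fix $p'\in(p,1)$ and a positive integer $K$. Draw $\theta_1,\ldots,\theta_d$ uniformly from $\{1,\ldots,K\}$ and standard Gaussian variables $B_{kj}$, $j<k$, all independently. For $t\in(0,1)$, define a lower triangular matrix $\Lambda$ and a scalar $\sigma$ by

$$\Lambda_{kj}=t^{(K+1)k}B_{kj}\ \ (j<k),\qquad\Lambda_{kk}=t^{(K+1)k+\theta_k},\qquad\sigma=t^{(K+1)(d+1)} .$$

With $\xi$ standard Gaussian in $\mathbb R^d$, let a residual be *large*, $r=\Lambda\xi$, with probability $p'$, and *small*, $r=\sigma\xi$, otherwise. It suffices to bound the success probability averaged over $\Lambda$. We let $t\to0$ with the underlying random variables held fixed, and all asymptotic notation refers to this limit.

Suppose that the record contains $m<d$ large residuals, labelled $1,\ldots,m$. The matrix $\Xi=(\xi_{ij})_{i,j\le m}$ is almost surely invertible. For $m=0$, the corresponding blocks below are empty.

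*The record conceals $\theta_{m+1}$.* The variables $\theta_{m+1}$ and $B=(B_{m+1,j})_{j\le m}$ enter the record only through

$$\Xi B+t^{\theta_{m+1}}(\xi_{i,m+1})_{i\le m}.$$

Condition on all other variables. The $K$ possible laws of this vector are Gaussian, with the same nonsingular covariance and with means tending to zero. Their total variation distances vanish. Hence no guess of $\theta_{m+1}$ based on the record and on $m$ is right with probability above $1/K+o(1)$.

*A good threshold reveals $\theta_{m+1}$.* Write $r=(r',r'')$ with $r'\in\mathbb R^m$. Let $\lambda(r)$ solve $r'=\sum_{i\le m}\lambda_ir_i'$, and define the invertible linear map

$$T(r)=\Big(\lambda(r),\ \sigma^{-1}\big(r''-\sum_{i\le m}\lambda_i(r)\,r_i''\big)\Big).$$

Applying $T$ to all residuals leaves the detector outputs unchanged. It maps the large recorded residuals to the first $m$ unit vectors.

The leading $m\times m$ block of $\Lambda$ is $(I+o(1))\operatorname{diag}(\Lambda_{11},\ldots,\Lambda_{mm})$, so $\lambda(\sigma\xi)=O(\sigma/\Lambda_{mm})$. Both $\sigma$ and the $r_i''$, $i\le m$, are $o(\Lambda_{mm})$. Hence $T(\sigma\xi)\to(0,\xi'')$. There are $N-m\ge d-m+1$ small recorded residuals, so the transformed record almost surely converges to a configuration that affinely spans $\mathbb R^d$. Its mean converges, and its covariance matrix has a positive definite limit. In particular, a new small residual has bounded output.

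For a new large residual $r=\Lambda\xi$, the vector $\lambda(r)=\Xi^{-\top}\xi'$ does not depend on $t$. We have $r-\sum_i\lambda_ir_i=\Lambda\zeta$ with $\zeta=\xi-\sum_i\lambda_i\xi_i$. The first $m$ entries of $\zeta$ vanish, and almost surely $\zeta_{m+1}\ne0$. Therefore $\|T(r)\|\sim|\zeta_{m+1}|\Lambda_{m+1,m+1}/\sigma$, and

$$\frac{\ln y_D(r)}{\ln(1/t)}\to\nu:=2\big((K+1)(d-m)-\theta_{m+1}\big)\ge2 .$$

The false alarm rate of the threshold $t^{-\nu+1/2}$ thus tends to $p'>1-\gamma+\epsilon$. That of $t^{-\nu-1/2}$ tends to $0<1-\gamma-\epsilon$. Outside an event of vanishing probability, a successful threshold lies between these two values. Together with $m$, it then determines $\theta_{m+1}$.

The average success probability is therefore at most $\mathrm{prob}\{\mathrm{Bin}(N,p')\ge d\}+1/K+o(1)$. Let $t\to0$, then $K\to\infty$ and $p'\downarrow p$. ∎

### D. Discussion and comparison of the bounds

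The two theorems meet at the same constant.

**Corollary 1.** *Fix $\gamma,\epsilon,\rho$ and $\delta\in(0,1)$.*

*(a) There are an $L$ independent of $d$ and an estimator satisfying (4) whenever*

$$n\ge\max\Big\{L,\ (1+\delta)\frac{d+1}{1-\gamma+\epsilon}\Big\}.$$

*(b) If $d+1\le N\le(1-\delta)\,d/(1-\gamma+\epsilon)$, every estimator has worst-case success probability at most $e^{-\delta^2d/2}$.*

*Proof.* For (a), apply Theorem 1 with $\epsilon'=\delta\epsilon/3$, $\gamma'=\gamma-\epsilon+\epsilon'$ and $\tau=\delta/3$. The band $\gamma'\pm\epsilon'$ lies inside the band $\gamma\pm\epsilon$. Since $p=1-\gamma+\epsilon\ge2\epsilon$, we have $1-\gamma'-\epsilon'/2\ge(1-\delta/4)p$. The condition on $d$ follows from $(1-\delta/3)(1-\delta/4)(1+\delta)\ge1$. Choose $L$ so that the bound of Theorem 1 is at most $\rho$.

Part (b) follows from Theorem 2 and the Chernoff bound $\mathrm{prob}\{\mathrm{Bin}(N,p)\ge d\}\le e^{-(d-Np)^2/(2d)}$, valid for $Np\le d$. ∎

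These results have three limitations.

First, Theorem 1 averages over $N$. Taking $L=n$ shows that, for each density, (4) holds at all but $C\sqrt{n\ln(2n)}/(\tau^2\epsilon^4\rho)$ of the fixed sample sizes in $(n,2n]$. We do not know whether exceptional sizes exist.

Second, the required $L$ is of order $\tau^{-4}\epsilon^{-8}\rho^{-2}$ up to a logarithm. We claim sharpness only for the term that grows with $d$, and the bound on $L$ is too large to serve as a design formula.

Third, a designer who may split the record can meet (4) with $d+1$ samples for the normalization plus the number given in [1], although such a normalization is poor. Theorem 2 shows that for large $d$, normalizing with the whole record multiplies the requirement by $1/(1-\gamma+\epsilon)$.

The proof of Theorem 1 uses only (2), (3) and the almost sure absence of ties and singular matrices. It therefore also applies when $z_u$ is the vector of all monomials of degree at most $\ell$ in $r_u$, with $\binom{d+\ell}{d}$ in place of $d+1$. This covers thresholds for the empirical inverse Christoffel function, where the bound of [6] involves $\binom{d+2\ell}{d}$.

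## IV. Examples

The following examples are calculations rather than simulations.

### A. The leave-one-out threshold does not suffice

Let $\bar h=1-\bar q$. If $g=\bar h$, then (6) is $N\bar h-1$, a plain average of three order statistics. If $g=0$, it is $N\bar h/(1-\bar h)-1$, the leave-one-out correction. Proposition 1 rules out always using plain order statistics. Always using the leave-one-out correction fails even for $d=1$.

Let the residual be a Bernoulli variable with mean $0<p_1<\min(1/2,1-\gamma-\epsilon)$, plus Gaussian noise of scale $t$. For large $N$, with probability close to one, both clusters are present and the cluster at zero contains $n_0>\max(N/2,\gamma N+1)$ samples.

As $t\to0$, every residual in that cluster, recorded or new, has leverage tending to $1/n_0$. The order statistic at level $\gamma$ belongs to this cluster, and its leave-one-out leverage tends to $1/(n_0-1)>1/n_0$. The resulting threshold accepts the entire cluster in the limit. Its false alarm rate is then at most $p_1+o(1)$, which is below $1-\gamma-\epsilon$. No increase in $N$ makes this threshold satisfy (4) for all densities.

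### B. The parameter values of [1]

Take $\gamma=0.95$, $\epsilon=0.01$ and $\rho=0.05$. The critical ratio is $1/0.06\approx16.7$ samples per residual component. For a fixed detector, [1, Thm. 2] prescribes $N=2180$ in any dimension. If these samples also normalize a detector with $d=200$, Theorem 2 bounds the worst-case success probability of every tuning rule by

$$\exp\big(-(200-130.8)^2/400\big)<10^{-5}.$$

## V. Conclusion

We studied a χ² detector whose mean, covariance matrix and threshold all come from one nominal record. The uncorrected order statistic needs a sample size quadratic in the dimension, and its leave-one-out version has no two-sided distribution-free guarantee. The threshold (6) uses the inner products of three recorded residuals to select the right correction. On average over a window of sample sizes, it works down to $d/(1-\gamma+\epsilon)$ samples to first order, and no estimator works below that point.

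It remains open whether the averaging over the sample size can be removed, and what the optimal dependence on $\epsilon$ and $\rho$ is.
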